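\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal M}

\begin{document}
\title{Sharp convergence orders for parabolic optimal control problems with measure-valued controls in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite element method of Gong and Liang for the heat equation with controls in $\M(\bar I_c;L^2(\omega))$, on a convex polyhedron with quasi-uniform spatial meshes. The known order for the optimal state is $O(h^{1/2}+\tau^{1/4})$. Under the same assumptions we prove $O(h^{3/4}+\tau^{1/4})$. The order is $O(h^{3/2}+\tau^{1/2})$ if the target has bounded variation in time. It is $O(h^{3/2}+\tau^{3/4})$ if the target is $H^1$ in time and either there is no terminal cost or $\tau=O(h^2)$. If the control acts on the whole domain $\Omega$ and the source lies in $L^\infty(I;H^1_0(\Omega))$, the three orders become $O(h+\tau^{1/4})$, $O(h^2+\tau^{1/2})$ and $O(h^2+\tau)$, with no step restriction. The nodal optimal controls converge with the same orders in the dual of $H^1(I_c;L^2(\omega))$. On quasi-uniform time grids, all six state estimates are sharp in the worst case over bounded sets of data, the first three whenever $\omega\ne\Omega$.
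\end{abstract}

\section{Introduction}
Fix a convex polyhedron $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, and intervals $I=(0,T)$, $I_c=(a,b)$ with $0<a<b<T$. Let $\omega\subset\Omega$ be the nonempty interior of a finite union of closed $d$-simplices. For $\alpha>0$ and $\beta\ge0$ we study the problem
\begin{equation}\label{P}
\min_{q\in\M(\bar I_c;L^2(\omega))} j(q)=\frac12\|u-u_d\|^2_{L^2(I;L^2(\Omega))}+\frac\beta2\|u(T)-u_T\|^2_{L^2(\Omega)}+\alpha\|q\|_{\M(\bar I_c;L^2(\omega))},
\end{equation}
where the state $u$ solves
\begin{equation}\label{state}
\partial_tu-\Delta u=f+\chi_{\bar I_c\times\omega}\,q\ \text{ in }\Omega\times I,\qquad u=0\ \text{ on }\partial\Omega\times I,\qquad u(0)=u_0 .
\end{equation}
Since $q$ may have atoms in time, both the instants and the profiles of impulses are optimized.

Error estimates for parabolic controls that are measures in space were proved in \cite{CCK,KPV}, and space-time measures were discretized in \cite{HHS}. For elliptic problems, Pieper and Vexler \cite{PV} showed that bounded targets exclude Dirac controls and allow better estimates. Optimal orders are known for sparse initial data \cite{LVW} and for BV controls of the wave equation \cite{ETV}, under structural assumptions that give the optimal measure finitely many atoms. Impulse approximations with prescribed instants were analyzed in \cite{TWZ}.

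Problem \eqref{P} was introduced by Gong and Liang \cite{GL}. They discretized it with linear finite elements, the Petrov--Galerkin time stepping of \cite{DHV} and variational discretization \cite{Hinze}. For $f\in L^2(I;H^1(\Omega))$, $u_0,u_T\in H^1_0(\Omega)$ and $u_d\in L^2(I;L^2(\Omega))$ they obtained the order $h^{1/2}+\tau^{1/4}$ for the state, the order $h+\tau^{1/2}$ for the cost, and weak-$*$ convergence of the controls. We know of no later improvement.

We make three contributions. The first consists of the following orders for the state, for the same scheme and the same $f,u_0,u_T$ (Theorem \ref{main}).
\begin{center}
\begin{tabular}{c|c|c}
target $u_d$ & any $\omega$ & $\omega=\Omega$, $f\in L^\infty(I;H^1_0(\Omega))$\\ \hline
$L^2(I;L^2(\Omega))$ & $h^{3/4}+\tau^{1/4}$ & $h+\tau^{1/4}$\\
$BV(I;L^2(\Omega))$ & $h^{3/2}+\tau^{1/2}$ & $h^2+\tau^{1/2}$\\
$H^1(I;L^2(\Omega))$ & $h^{3/2}+\tau^{3/4}$, if $\beta=0$ or $\tau=O(h^2)$ & $h^2+\tau$
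\end{tabular}
\end{center}
The nodal controls converge with the same orders in $H^1(I_c;L^2(\omega))^*$. The cost error is $O(h^{3/2}+\tau^{1/2})$ in general and $O(h^2+\tau)$ for BV targets. The time grid may be any grid containing $a$ and $b$, and nothing is assumed about the support of the optimal control.

Second, for $u_d\in H^1(I;L^2(\Omega))$ we show that the optimal control is absolutely continuous in $(a,b)$, so impulses can occur only at $a$ and $b$ (Theorem \ref{noatoms}). This is analogous to the regularity result of \cite{PV} and to the inclusion of jump sets in total variation denoising \cite{CCN}.

Third, on quasi-uniform time grids every order in the table is sharp over bounded sets of data, those of the middle column for every $\omega\ne\Omega$ (Theorem \ref{sharp}). In particular, the temporal order $1/4$ of \cite{GL} cannot be improved in this sense without more regularity of the target. We prove no lower bounds for the control or the cost.

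The main step is to test the state equation with scalar multiples $\rho(t)\bar\varphi$ of the optimal adjoint state. This bounds the error of the variation measures in $H^1(I_c)^*$, and removes the square root that is lost when the adjoint error is paired with a merely bounded measure.

Section 2 collects notation. Section 3 treats growth and regularity for the control problem, and Section 4 describes the scheme. Upper bounds are proved in Section 5 and lower bounds in Section 6.

\section{Preliminaries}
\subsection{Notation for function spaces}
Put $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ in $H$, and add the subscript $\omega$ for $L^2(\omega)$ and $I$ for $L^2(I;H)$. Extension by zero makes $L^2(\omega)$ a subspace of $H$. For a function with a terminal value, let $\|v\|_\beta^2=\|v\|_I^2+\beta\|v(T)\|^2$.

A measure $q\in\M(\bar I;H)$ has a polar decomposition $dq=q'\,d|q|$ with $\|q'\|=1$. We write $\|q\|_\M=|q|(\bar I)$ and $\langle q,v\rangle=\int(q',v)\,d|q|$. A \emph{control} is an element of $\M(\bar I_c;L^2(\omega))$. Each $g\in BV(I;H)$ has the form $g(t)=\nu((t,T])$ a.e.\ for an $H$-valued measure $\nu$ on $(0,T]$. We use the norm $\|g\|_{BV}=\|\nu\|_\M=\operatorname{Var}g+\|g(T-)\|$. The three classes of targets are
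\[
X_1=L^2(I;H),\qquad X_2=BV(I;H),\qquad X_3=H^1(I;H).
\]

\begin{assumption}\label{A}
We have $u_0,u_T\in V$, $f\in L^2(I;H^1(\Omega))$ and $u_d\in X_1$. We set $s=1$ if $\omega=\Omega$ and $f\in L^\infty(I;V)$, and $s=\frac12$ otherwise.
\end{assumption}

This assumption holds throughout. Constants $C,c>0$ depend only on $\Omega,\omega,T,a,b,\alpha,\beta$, the mesh constants, and upper bounds for the norms of the data in the spaces assumed.

For $w\in H$ define the real interpolation norm
\[
[w]_s=\sup_{\varepsilon>0}\varepsilon^{-s}\inf_{v\in V}\big(\|w-v\|+\varepsilon\|\nabla v\|\big).
\]
Then $\|w\|\le C[w]_s$, and $[v]_1\le\|\nabla v\|$ for $v\in V$. If a linear map $B$ into a normed space satisfies $\|Bw\|\le C_1\|w\|$ on $H$ and $\|Bv\|\le C_1\varepsilon\|\nabla v\|$ on $V$, then
\begin{equation}\label{interp}
\|Bw\|\le C_1\varepsilon^s[w]_s .
\end{equation}
The next lemma is classical. Cut-offs of $\chi_\omega$ are used for a similar purpose in \cite{TWZ}.

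\begin{lemma}\label{cut}
For $v\in H^1(\Omega)$ we have $[\chi_\omega v]_{1/2}+[v]_{1/2}\le C\|v\|_{H^1(\Omega)}$.
\end{lemma}
\begin{proof}
It suffices to treat $\chi_\omega v$, since $\omega=\Omega$ is allowed, and to consider $\varepsilon\le1$. Let $\Sigma=\{x\in\omega:\operatorname{dist}(x,\partial\omega)<\varepsilon\}$. It is covered by a fixed number of slabs of width $2\varepsilon$. Extending $v$ to $H^1(\mathbb R^d)$ and integrating the trace inequality across the slabs gives $\|v\|_{L^2(\Sigma)}\le C\varepsilon^{1/2}\|v\|_{H^1(\Omega)}$. The function $v_\varepsilon=v\min\{1,\operatorname{dist}(\cdot,\mathbb R^d\setminus\omega)/\varepsilon\}$ lies in $V$, and
\[
\|\chi_\omega v-v_\varepsilon\|+\varepsilon\|\nabla v_\varepsilon\|\le2\|v\|_{L^2(\Sigma)}+\varepsilon\|\nabla v\|.\qedhere
\]
\end{proof}

\subsection{The state equation}
Let $L=-\Delta$ with $D(L)=H^2(\Omega)\cap V$, and let $E(t)=e^{-tL}$. The spectral theorem and \eqref{interp} give
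\begin{equation}\label{smooth}
\|w-E(t)w\|+t^{1/2}\|\nabla E(t)w\|+t\|LE(t)w\|\le Ct^{s/2}[w]_s .
\end{equation}
Let $G(t)w=\chi_{[t,T]}E(\cdot-t)w$ be the response to the impulse $w\delta_t$. For $q\in\M(\bar I;H)$ put
\[
Sq=\int G(t)q'(t)\,d|q|(t),\qquad N(q)=\int[q'(t)]_s\,d|q|(t).
\]
The measure $q_0=u_0\delta_0+f\,dt$ satisfies $N(q_0)\le C$ by Lemma \ref{cut}.

For $g\in X_1$ and $z_T\in H$, the solution of $-\partial_tz+Lz=g$, $z(T)=z_T$ is $z(t)=E(T-t)z_T+\int_t^TE(r-t)g(r)\,dr$. By Fubini's theorem,
\begin{equation}\label{dual}
(Sq,g)_I+((Sq)(T),z_T)=\langle q,z\rangle .
\end{equation}
Hence $S(q_0+q)$ is the very weak solution of \eqref{state} in the sense of \cite{GL}. By standard parabolic regularity, $Sq_0$, and also $z$ if $z_T\in V$, are bounded by their data in
\[
W=H^1(I;H)\cap L^2(I;D(L))\hookrightarrow C(\bar I;V).
\]

\section{The optimal control problem}
\subsection{First order optimality system}
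Given a control $\bar q$ with state $\bar u$, put $\mu=|\bar q|$ and define $\bar\varphi$ by
\[
-\partial_t\bar\varphi+L\bar\varphi=g:=\bar u-u_d,\qquad\bar\varphi(T)=z_T:=\beta(\bar u(T)-u_T).
\]
By \cite[Theorems 3.1--3.3]{GL}, problem \eqref{P} has a unique solution, and $\bar q$ is this solution if and only if
\begin{equation}\label{opt}
\|\bar\varphi(t)\|_\omega\le\alpha\ \text{ on }\bar I_c,\qquad d\bar q=-\alpha^{-1}\chi_\omega\bar\varphi\,d\mu .
\end{equation}
In particular $\|\bar\varphi\|_\omega=\alpha$ on $\operatorname{supp}\mu$. We use no other result of \cite{GL}. From now on $\bar q$ is optimal. Since $j(\bar q)\le j(0)$ and $b<T$, we obtain successively, with Lemma \ref{cut},
\begin{equation}\label{bounds}
\|\bar q\|_\M+\|g\|_I+\|\nabla z_T\|+\|\bar\varphi\|_W+\sup_t[\chi_\omega\bar\varphi(t)]_s+N(\bar q)\le C .
\end{equation}

For a control $q$ define
\[
\mathcal D(q)=\alpha\|q\|_\M+\langle q,\bar\varphi\rangle\ge0,\qquad d\tilde q=-\alpha^{-1}\chi_\omega\bar\varphi\,d|q| .
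\]
Thus $\mathcal D$ is the Bregman distance of the control cost (cf.\ \cite{BO}), and $\mathcal D(\bar q)=0$.

\begin{lemma}\label{growth}
Let $q$ be a control with $\|q\|_\M\le C_0$. With $C$ depending also on $C_0$, we have $N(\tilde q)\le C$, $\|q-\tilde q\|_\M\le C\mathcal D(q)^{1/2}$ and
\[
\Big|\int\rho\,d(|q|-\mu)\Big|\le C\|\rho\|_{H^1(I_c)}\big(\|S(q-\bar q)\|_I+\mathcal D(q)^{1/2}\big)\qquad\forall\rho\in H^1(I_c).
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{bounds}. By \eqref{opt}, $\|\alpha q'+\bar\varphi\|_\omega^2\le2\alpha(\alpha+(q',\bar\varphi))$. Integration against $|q|$ and the Cauchy--Schwarz inequality give the second bound.

Extend $\rho$ boundedly to $H^1(I)$ with $\rho(T)=0$. Applying \eqref{dual} to $z=\rho\bar\varphi$ gives
\[
\big(S(q-\bar q),\rho g-(\partial_t\rho)\bar\varphi\big)_I=\langle q-\bar q,\rho\bar\varphi\rangle=\int\rho\,\big(\alpha+(q',\bar\varphi)\big)\,d|q|-\alpha\int\rho\,d(|q|-\mu).
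\]
We have $\|\rho g-(\partial_t\rho)\bar\varphi\|_I\le C\|\rho\|_{H^1(I_c)}$. The first integral on the right has modulus at most $\|\rho\|_\infty\mathcal D(q)$, and $\mathcal D(q)\le2\alpha C_0$. The last bound follows.
\end{proof}

\subsection{Regularity of solutions}
Write $g=g_0+S\bar q$ with $g_0=Sq_0-u_d$. By \eqref{smooth},
\begin{equation}\label{GBV}
\|G(t)w\|_{BV}\le2\|w\|+\int_0^T\|LE(r)w\|\,dr\le C[w]_s .
\end{equation}
Therefore, if $u_d\in X_2$, then
\begin{equation}\label{gBV}
g(t)=\nu((t,T])\quad\text{with}\quad\|\nu\|_\M\le C .
\end{equation}
Let $\mathcal K(r)=|r|^{-3/4}$ if $s=\frac12$, and $\mathcal K=1$ if $s=1$.

\begin{theorem}\label{noatoms}
Let Assumption \ref{A} hold and let $u_d\in X_3$. On the open interval $I_c$ the measure $\mu$ is absolutely continuous, with density at most $C\Theta$, where
\[
\Theta=1+\|\partial_tg_0\|+\mathcal K*(\mu+|\nu|)\in L^1(I).
\]
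\end{theorem}
\begin{proof}
Inserting \eqref{gBV} in the formula for $\bar\varphi$, and rewriting $S\bar q$, we get
\begin{align}
L\bar\varphi(t)&=LE(T-t)z_T+\int\big(1-E((r-t)_+)\big)\,d\nu(r),\label{rep1}\\
g(t+)&=g_0(t)+\bar q([0,t])-\int\big(1-E((t-r)_+)\big)\,d\bar q(r).\label{rep2}
\end{align}
The formula for $g(t-)$ has $[0,t)$ in place of $[0,t]$. By \eqref{rep1}, $L\bar\varphi$ is continuous and bounded by $C$ on $\bar I_c$. So $\bar\varphi$ is Lipschitz there, with one-sided derivatives $L\bar\varphi(t)-g(t\pm)$.

Let $t'\le t''$ belong to $I_c\cap\operatorname{supp}\mu$. Put $J=[t',t'']$ and $w=\chi_\omega\bar\varphi(t')$. Both points are interior maximum points of $\|\bar\varphi\|_\omega^2$ on $\bar I_c$, so
\[
(w,L\bar\varphi(t')-g(t'-))\ge0\ge(\chi_\omega\bar\varphi(t''),L\bar\varphi(t'')-g(t''+)).
\]
As $\|\bar\varphi(t'')-\bar\varphi(t')\|\le C|J|$, this implies
\begin{equation}\label{contact}
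-(w,g(t''+)-g(t'-))\le C|J|+|(w,L\bar\varphi(t'')-L\bar\varphi(t'))| .
\end{equation}
We have $\|LE(r)w\|\le C\mathcal K(r)$. This follows from \eqref{smooth} if $s=\frac12$, and from $\|Lw\|\le C$ if $s=1$. Hence the functions $t\mapsto E((r-t)_+)w$ and $t\mapsto E((t-r)_+)w$ are absolutely continuous, with derivatives bounded by $C\mathcal K(t-r)$. Since $E$ is self-adjoint, \eqref{rep1}--\eqref{contact} yield $-(w,\bar q(J))\le C\int_J\Theta\,dt$. On the other hand,
\[
-(w,\bar q(J))=\alpha^{-1}\int_J(\bar\varphi(t'),\bar\varphi(t))_\omega\,d\mu(t)\ge\alpha\mu(J)-C|J| .
\]
Thus $\mu(J)\le C\int_J\Theta\,dt$. This extends to every compact interval $J\subset I_c$ by passing to the convex hull of $J\cap\operatorname{supp}\mu$, and the claim follows.
\end{proof}

\section{Finite element approximations}
\subsection{Notation for finite element methods}
Let $V_h\subset V$ be the linear finite element space on a shape regular, quasi-uniform triangulation of size $h\le1$. Let $\pi_h:H\to V_h$ be the orthogonal projection, which is stable in $V$ on such meshes. Define $L_h$ on $V_h$ by $(L_hv,w)=(\nabla v,\nabla w)$. Its eigenvalues are at most $Ch^{-2}$.

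Let $0=t_0<\dots<t_M=T$ be any grid containing $a$ and $b$. Put $I_m=(t_{m-1},t_m)$, $\tau_m=|I_m|$, $\tau=\max_m\tau_m\le1$ and $\sigma=(\tau,h)$. Let $\Pi_\tau$ denote averaging over each $I_m$.

The operators $Q_\varepsilon=\min\{1,\varepsilon L_h^{1/2}\}\pi_h$ satisfy
\begin{equation}\label{Q}
\|Q_\varepsilon v\|\le C\varepsilon\|\nabla v\|,\qquad\|Q_\varepsilon w\|\le C\varepsilon^s[w]_s,\qquad\|Q_\tau w\|\le C\varsigma[w]_s,
\end{equation}
where $v\in V$ and $\varsigma=\min\{\tau^s,\tau h^{s-1}\}$. This follows from \eqref{interp} and $\|Q_\tau w\|\le C\tau h^{-1}\|Q_hw\|$.

We measure the concentration of $q$ between grid points by
\[
\kappa(q)=\Big(\sum_m|q|(I_m)^2\Big)^{1/2}\le\|q\|_\M .
\]
The intervals $I_m$ are open, so $\kappa(q_0)\le\tau^{1/2}\|f\|_I$.

\begin{lemma}\label{kappa}
If $u_d\in X_3$, then $\kappa(\bar q)\le C\tau^{s/2}$.
\end{lemma}
\begin{proof}
For any splitting $\Theta=\Theta_1+\Theta_2$, Theorem \ref{noatoms} gives $\kappa(\bar q)\le C(\|\Theta_1\|_{L^1(I)}+\tau^{1/2}\|\Theta_2\|_{L^2(I)})$. If $s=1$, take $\Theta_1=0$. If $s=\frac12$, take $\Theta_1=(\mathcal K\chi_{(-\tau,\tau)})*(\mu+|\nu|)$. Then $\|\Theta_1\|_{L^1(I)}\le C\tau^{1/4}$ and $\|\Theta_2\|_{L^2(I)}\le C\tau^{-1/4}$.
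\end{proof}

\subsection{The discrete optimal control problem}
The trial space $Y_\sigma$ consists of $V_h$-valued piecewise constant functions with an independent terminal value in $V_h$. The test space $P_\sigma$ consists of $V_h$-valued continuous piecewise linear functions. Define $S_\sigma q\in Y_\sigma$ by
\begin{equation}\label{scheme}
-(S_\sigma q,\partial_tv)_I+(\nabla S_\sigma q,\nabla v)_I+((S_\sigma q)(T),v(T))=\langle q,v\rangle\qquad\forall v\in P_\sigma .
\end{equation}
The discrete problem of \cite{GL} minimizes over all controls the functional $j_\sigma$ obtained from \eqref{P} by replacing $u$ with $u_\sigma(q)=S_\sigma(q_0+q)$.

Let $e_{t_m}$ be the temporal hat functions. As observed in \cite{GL}, replacing $q$ by $\sum_m\delta_{t_m}\int e_{t_m}dq$ preserves $S_\sigma q$ and does not increase $\|q\|_\M$. The direct method then gives a minimizer $q_\sigma$ supported on grid points, which we call a \emph{nodal} optimal control. The computable control of \cite{GL} is nodal. Put $\bar u_\sigma=u_\sigma(q_\sigma)$. By strict convexity of the tracking term, the states of any two minimizers have distance zero in $\|\cdot\|_\beta$.

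\section{Error estimates}
\subsection{The response to a single impulse}
Let $E_h(t)=e^{-tL_h}\pi_h$ and $F=E-E_h$. Define $G_h$ and $S_h$ like $G$ and $S$, with $E_h$ in place of $E$. Since $\Omega$ is convex, $B_h=L^{-1}-L_h^{-1}\pi_h$ has norm at most $Ch^2$ on $H$. The standard semidiscrete estimates \cite[Chapter 3]{Thomee} therefore hold: for $0\le k\le l\le2$,
\begin{equation}\label{Th}
\|F(t)w\|\le Ch^lt^{-(l-k)/2}\|L^{k/2}w\|,\qquad\|\partial_tF(t)w\|\le Ch^2t^{-2}\|w\| .
\end{equation}

\begin{lemma}
For $w\in H$, $v\in V$ and $t\in\bar I$,
\begin{gather}
\|F(t)w\|\le Ch^2(t+h^2)^{s/2-1}[w]_s,\qquad\Big\|\int_0^tF(r)w\,dr\Big\|\le Ch^2\|w\|,\label{F1}\\
\|Fw\|_I\le Ch\|w\|,\qquad\|Fv\|_I\le Ch^2\|\nabla v\|,\qquad\|Fw\|_I\le Ch^{1+s}[w]_s.\label{F2}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{Th}, $\|F(t)w\|\le Ch^2(t+h^2)^{k/2-1}\|L^{k/2}w\|$ for $k=0,1$. With \eqref{interp}, this gives the first bound of each line. The second bound in \eqref{F1} follows from \eqref{Th} and
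\[
\int_0^tF(r)\,dr=B_h-F(t)L^{-1}-E_h(t)B_h .
\]
The function $y=Fv$ satisfies $L_h^{-1}\pi_h\partial_ty+y=B_hLEv$ and $\pi_hy(0)=0$. Testing with $y$ gives $\|y\|_I\le Ch^2\|LEv\|_I\le Ch^2\|\nabla v\|$. The last bound follows from \eqref{interp}.
\end{proof}

If $w$ is an eigenfunction of $L_h$ with eigenvalue $\lambda$, then $(S_h-S_\sigma)(w\delta_t)=\gamma_{\lambda,t}w$ for a scalar function $\gamma_{\lambda,t}$ with a terminal value. For general $w\in H$ we thus have
\begin{equation}\label{spectral}
(S_h-S_\sigma)(w\delta_t)=\gamma_{L_h,t}\,\pi_hw .
\end{equation}

\begin{lemma}
Let $\lambda>0$ and $t\in[0,T)$. Put $\gamma=\gamma_{\lambda,t}$, $x=\min\{1,\lambda\tau\}$, $c_t=(1-\Pi_\tau)\chi_{(t,T)}$ and $\Gamma(r)=-\lambda\int_0^r\Pi_\tau\gamma$. Then
\begin{gather}
\|\gamma\|_{L^1(I)}\le C\tau,\qquad\|\gamma-c_t\|_{L^2(I)}^2\le C\tau x,\label{g1}\\
\|\Gamma\|_{L^\infty(I)}\le C\lambda\tau x,\qquad\|\Gamma\|_{L^2(I)}^2\le C\lambda^2\tau^3x,\label{g2}\\
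|\gamma(T)|=|\Gamma(T)|\le C\min\Big\{1,\frac{\lambda\tau^2}{T-t}\Big\},\qquad\int_I|\gamma_{\lambda,r}(T)|^2dr\le C\min\{1,\lambda\tau^2\}.\label{g3}
\end{gather}
\end{lemma}
\begin{proof}
Let $t\in[t_{k-1},t_k)$, $\theta=(t_k-t)/\tau_k$, $x_m=\lambda\tau_m$ and $R(y)=(2-y)/(2+y)$. Define
\[
\varrho_{k-1}=\theta,\qquad\varrho_k=\theta R(x_k)+1-\theta,\qquad\varrho_m=R(x_m)\varrho_{m-1}\quad(m>k).
\]
Test \eqref{scheme} with hat functions. The scalar discrete solution $U$ vanishes before $t_{k-1}$, equals $U_m=\varrho_{m-1}/(1+x_m/2)$ on $I_m$ for $m\ge k$, and has $U(T)=\varrho_M$. Since $x_kU_k=1-\varrho_k$ and $x_mU_m=\varrho_{m-1}-\varrho_m$ for $m>k$, we get
\[
\Gamma(t_m)=e^{-\lambda(t_m-t)}-\varrho_m\quad(m\ge k),\qquad\Gamma(t_m)=0\quad(m<k).
\]
In particular $\Gamma(T)=\gamma(T)$. With $\ell=\max\{1/\lambda,\lambda\tau^2\}$ we claim that
\begin{equation}\label{claim}
|\Gamma(t_m)|\le Cx^2e^{-(t_m-t)/(2\ell)}\quad(m\ge k),\qquad\|\gamma-c_t\|_{L^\infty(I)}\le Cx,\qquad\|\gamma\|_{L^1(I)}\le C\tau .
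\end{equation}

Suppose $\lambda\tau\le1$. On $[0,1]$ we have $0\le R(y)\le e^{-y}\le R(y)+Cy^3$. Moreover $|\Gamma(t_k)|\le Cx_k^2$, and for $m>k$,
\[
\Gamma(t_m)=R(x_m)\Gamma(t_{m-1})+(e^{-x_m}-R(x_m))e^{-\lambda(t_{m-1}-t)} .
\]
Hence $e^{\lambda(t_m-t)}|\Gamma(t_m)|\le Cx^2(1+\lambda(t_m-t))$, which gives the first claim. On $I_k$ we have $c_t=\chi_{(t,T)}-\theta$ and $|\gamma-c_t|\le Cx$. For $r\in I_m$ with $m>k$ we have $c_t(r)=0$ and
\[
|\gamma(r)|\le|\Gamma(t_{m-1})|+Cx_me^{-\lambda(t_{m-1}-t)}\le Cxe^{-\lambda(r-t)/2}.
\]
The other two claims follow.

Suppose $\lambda\tau>1$. Since $R(y)\le e^{-y}$ on $[0,2]$ and $|R(4/y)|=|R(y)|$, we have
\[
|R(x_m)|\le e^{-\min\{x_m,4/x_m\}}\le e^{-\tau_m/\ell}.
\]
The first claim follows from $|\varrho_k|\le1$, $\tau\le\ell$ and $\lambda\ge1/\ell$. The second follows from $|U_m|\le1$. For $m>k$,
\[
|\varrho_{m-1}|-|\varrho_m|=\min\{x_m,2\}|U_m|\ge\tau_m|U_m|/\tau .
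\]
So $\|U\|_{L^1(I)}\le2\tau$ and $\|\gamma\|_{L^1(I)}\le2\tau+1/\lambda\le3\tau$. This proves \eqref{claim}.

Now \eqref{g1} follows because $\|c_t\|_{L^1(I)}\le\tau$. The function $\Gamma$ is piecewise linear, and $\tau\le\ell$, $x\le\lambda\tau$, $x^2\ell=\lambda\tau^2$. So the first claim gives \eqref{g2} and the first bound in \eqref{g3}. The second bound in \eqref{g3} follows by integration.
\end{proof}

\subsection{A priori estimates for the state and adjoint equations}
\begin{theorem}\label{stateerr}
For $q\in\M(\bar I;H)$,
\begin{gather}
\|(S-S_h)q\|_I\le Ch^{1+s}N(q),\qquad\|(S_h-S_\sigma)q\|_I\le C\tau^{(1+s)/2}N(q)+\tau^{1/2}\kappa(q),\label{s1}\\
\|(S-S_\sigma)q\|_I\le C(h+\tau^{1/2})\|q\|_\M .\label{s2}
\end{gather}
If $q$ is supported in $[0,b]$, then $\|((S-S_\sigma)q)(T)\|\le C(h^2+\varsigma)N(q)$. Under Assumption \ref{A}, $\|((S-S_\sigma)q_0)(T)\|\le C(h^{1+s}+\varsigma)$.
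\end{theorem}
\begin{proof}
The spatial parts of \eqref{s1} and \eqref{s2} follow from \eqref{F2}. By \eqref{g1},
\[
\|(\gamma_{L_h,t}-c_t)\pi_hw\|_I\le C\tau^{1/2}\|Q_{\sqrt\tau}w\| .
\]
The function $c_t$ vanishes if $t$ is a grid point. If $t\in I_m$, it is bounded by $1$ and vanishes outside $I_m$. Hence $\|\int c_t\pi_hq'(t)\,d|q|(t)\|_I\le\tau^{1/2}\kappa(q)$. With \eqref{spectral} and \eqref{Q}, this proves the temporal parts.

For $t\le b$, the terminal error for $w\delta_t$ is at most $C(h^2\|w\|+\|Q_\tau w\|)$, by \eqref{Th} and \eqref{g3}. This covers measures on $[0,b]$, including $u_0\delta_0$. For $f\,dt$, the spatial terminal error is at most
\[
Ch^2\int_I(T-t+h^2)^{s/2-1}[f(t)]_s\,dt\le Ch^{1+s}.
\]
Here we used the Cauchy--Schwarz inequality if $s=\frac12$, and $f\in L^\infty(I;V)$ if $s=1$. The second bound in \eqref{g3}, applied to each eigencomponent, bounds the temporal terminal error by $C\|Q_\tau f\|_I\le C\varsigma$.
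\end{proof}

Define $\varphi_h,\varphi_\sigma\in C(\bar I;V_h)$ as the approximate adjoint states with the exact data $g,z_T$ of Section 3:
\[
\langle q,\varphi_*\rangle=(S_*q,g)_I+((S_*q)(T),z_T)\qquad\forall q\in\M(\bar I;H),\quad *\in\{h,\sigma\}.
\]
Put $e_h=\bar\varphi-\varphi_h$, $e_\tau=\varphi_h-\varphi_\sigma$ and $e=e_h+e_\tau$. Write $\|v\|_b=\max_{0\le t\le b}\|v(t)\|$.

\begin{theorem}\label{adjerr}
Let Assumption \ref{A} hold.

\textup{(a)} We have $\|e\|_b\le C(h+\tau^{1/2})$.

\textup{(b)} If $u_d\in X_2$, then
\[
\|e_h\|_b+\|e_h\|_I\le Ch^2,\qquad\|e_\tau\|_b+\|e_\tau\|_I\le C\tau,\qquad\|(\bar\varphi,e_h)_\omega\|_{H^1(I_c)}\le Ch^{1+s}.
\]

\textup{(c)} If $u_d\in X_3$ and $q$ is a control with $N(q)\le C_0$ and $\kappa(q)\le C_0\tau^{s/2}$, then $|\langle q,e_\tau\rangle|\le C(h^{2+2s}+\tau^{1+s})$, with $C$ depending also on $C_0$.
\end{theorem}
\begin{proof}
The contribution of $z_T$ to $e_h$ is $F(T-t)z_T$. By \eqref{Th} and \eqref{F2} it is $O(h^2)$ in $C^1([0,b];H)$ and in $L^2(I;H)$. Its contribution to $e_\tau$ is $\gamma_{L_h,t}(T)\pi_hz_T$. By \eqref{g3} this is at most $C\|Q_\tau z_T\|\le C\tau$ in both $\|\cdot\|_b$ and $\|\cdot\|_I$.

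(a) The contribution of $g$ is bounded by duality, using \eqref{s2} with $q=w\delta_t$.

(b) By \eqref{gBV}, the contributions of $g$ to $e_h(t)$ and $e_\tau(t)$ are
\[
\int_{(t,T]}\Big(\int_0^{r-t}F\Big)d\nu(r)\qquad\text{and}\qquad\int\Big(\int_0^r\gamma_{L_h,t}\Big)\pi_h\,d\nu(r).
\]
By \eqref{F1} and \eqref{g1}, they are $O(h^2)$ and $O(\tau)$ uniformly on $\bar I$. This proves the first two bounds.

The first contribution has the time derivative $-\int_{(t,T]}F(r-t)\,d\nu(r)$. Since $F$ is self-adjoint, we have a.e.\ in $I_c$
\[
|\partial_t(\bar\varphi,e_h)_\omega|\le Ch^2(1+\|\partial_t\bar\varphi\|)+\int_{(t,T]}\|F(r-t)\chi_\omega\bar\varphi(t)\|\,d|\nu|(r).
\]
For every $r\in\bar I$,
\[
\int_0^r\|F(r-t)\chi_\omega\bar\varphi(t)\|^2dt\le Ch^{2+2s}.
\]
For $s=\frac12$ this follows from \eqref{F1} and \eqref{bounds}. For $s=1$ it follows from $\|F(r-t)\bar\varphi(t)\|\le Ch^2\|L\bar\varphi(t)\|$ and \eqref{bounds}. Minkowski's inequality now gives the third bound.

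(c) Let $y=(S_h-S_\sigma)q$, so that $\langle q,e_\tau\rangle=(y,g)_I+(y(T),z_T)$. By \eqref{g3} and \eqref{Q},
\[
|(y(T),z_T)|\le C\|Q_\tau z_T\|\int\|Q_\tau q'\|\,d|q|\le C\tau^{1+s}.
\]
Put $g_h=g_0+S_h\bar q$. Since $S_\sigma\bar q$ is piecewise constant, \eqref{s1} and Lemma \ref{kappa} give
\[
\|g-\Pi_\tau g_h\|_I\le\|(S-S_h)\bar q\|_I+C\tau\|\partial_tg_0\|_I+\|(S_h-S_\sigma)\bar q\|_I\le C(h^{1+s}+\tau^{(1+s)/2}).
\]
Also $\|y\|_I\le C\tau^{(1+s)/2}$. So $(y,g-\Pi_\tau g_h)_I$ obeys the asserted bound, and it remains to show $|(\Pi_\tau y,g_h)_I|\le C\tau^{1+s}$.

Fix $t,r\in\bar I_c$. In each eigencomponent $\Pi_\tau\gamma$ is the derivative of $-\Gamma/\lambda$, and $\Gamma(0)=0$. Integration by parts, \eqref{g2} and \eqref{g3} give
\begin{align*}
|(\Pi_\tau\gamma_{L_h,t}\pi_hw,g_0)_I|&\le C\tau^{3/2}\|Q_{\sqrt\tau}w\|\|\partial_tg_0\|_I+C\tau^2\|w\|\|g_0(T)\|\le C\tau^{1+s}[w]_s,\\
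|(\Pi_\tau\gamma_{L_h,t}\pi_hw,G_h(r)v)_I|&\le C\tau\|Q_{\sqrt\tau}w\|\|Q_{\sqrt\tau}v\|\le C\tau^{1+s}[w]_s[v]_s .
\end{align*}
In the second line we used that $\chi_{[r,T]}e^{-\lambda(\cdot-r)}$ has $BV$ norm at most $2$. Take $w=q'(t)$ and $v=\bar q'(r)$, and integrate against $|q|$ and $\mu$.
\end{proof}

\subsection{Error estimates for the optimal control problem}
Put
\[
\eta_1=h^{(1+s)/2}+\tau^{1/4},\qquad\eta_2=h^{1+s}+\tau^{1/2},\qquad\eta_3=h^{1+s}+\tau^{(1+s)/2}.
\]

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, let the grids be as in Section 4, and let $u_d\in X_i$ with $i\in\{1,2,3\}$. If $i=3$, $s=\frac12$ and $\beta>0$, assume also that $\tau\le C_*h^2$, and let $C$ depend on $C_*$. Then every nodal optimal control $q_\sigma$ satisfies
\[
\|\bar u-\bar u_\sigma\|_\beta+\|\bar q-q_\sigma\|_{H^1(I_c;L^2(\omega))^*}+\big|\|\bar q\|_\M-\|q_\sigma\|_\M\big|\le C\eta_i .
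\]
The error $|j(\bar q)-j_\sigma(q_\sigma)|$ is at most $C(h^{1+s}+\tau^{1/2})$ if $i=1$, and at most $C(h^2+\tau)$ if $i=2,3$.
\end{theorem}
\begin{proof}
Expand the squares in $j_\sigma$ around $\bar u$. By \eqref{dual}, the definition of $\varphi_\sigma$ and $\mathcal D(\bar q)=0$, every control $q$ satisfies
\begin{equation}\label{identity}
j_\sigma(q)-j(\bar q)=\tfrac12\|u_\sigma(q)-\bar u\|_\beta^2+\mathcal D(q)-\langle q_0+q,e\rangle .
\end{equation}
Let $\mathcal E^2=\|\bar u_\sigma-\bar u\|_\beta^2+2\mathcal D(q_\sigma)$. From $j_\sigma(q_\sigma)\le j_\sigma(\bar q)$ we obtain
\begin{equation}\label{basic}
\mathcal E^2\le\|u_\sigma(\bar q)-\bar u\|_\beta^2+2\langle q_\sigma-\tilde q_\sigma,e\rangle+2\langle\tilde q_\sigma-\bar q,e\rangle .
\end{equation}

\emph{Step 1: consistency.} Theorem \ref{stateerr} gives $\alpha\|q_\sigma\|_\M\le j_\sigma(0)\le C$. So Lemma \ref{growth} yields $N(\tilde q_\sigma)\le C$ and $\|q_\sigma-\tilde q_\sigma\|_\M\le C\mathcal E$. Let $\eta=\eta_2$ if $i\le2$, and $\eta=\eta_3$ if $i=3$. Then $\eta\le\eta_i$, and by Theorem \ref{stateerr},
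\begin{equation}\label{cons}
\|(S-S_\sigma)q\|_\beta\le C\eta\qquad\text{for }q\in\{q_0,\bar q,\tilde q_\sigma\}.
\end{equation}
For $i\le2$ this uses $\kappa(q)\le C$ and $\varsigma\le\tau^{1/2}$. For $i=3$ it uses $\kappa(q_0)\le C\tau^{1/2}$, Lemma \ref{kappa}, $\kappa(\tilde q_\sigma)=0$ and $\sqrt\beta\,\varsigma\le C\eta_3$. The last inequality is the only use of the step restriction. In particular, the first term on the right of \eqref{basic} is at most $C\eta^2$.

\emph{Step 2: the variation measures.} We have
\[
S(q_\sigma-\bar q)=\bar u_\sigma-u_\sigma(\bar q)+(S-S_\sigma)(\tilde q_\sigma-\bar q)+(S-S_\sigma)(q_\sigma-\tilde q_\sigma).
\]
By \eqref{cons} and \eqref{s2}, $\|S(q_\sigma-\bar q)\|_I\le C(\mathcal E+\eta)$. Lemma \ref{growth} then gives
\begin{equation}\label{var}
\Big|\int\rho\,d(|q_\sigma|-\mu)\Big|\le C(\mathcal E+\eta)\|\rho\|_{H^1(I_c)} .
\end{equation}
Since $d(\tilde q_\sigma-\bar q)=-\alpha^{-1}\chi_\omega\bar\varphi\,d(|q_\sigma|-\mu)$, it follows that
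\begin{equation}\label{pair}
|\langle\tilde q_\sigma-\bar q,v\rangle|\le C(\mathcal E+\eta)\|(\bar\varphi,v)_\omega\|_{H^1(I_c)}\qquad\forall v\in H^1(I_c;H).
\end{equation}

\emph{Step 3: the state.} By Theorem \ref{adjerr}(a) and (b), $\|e\|_b\le C\eta_i$ in all three cases. So $|\langle q_\sigma-\tilde q_\sigma,e\rangle|\le C\mathcal E\eta_i$. If $i=1$, then \eqref{cons} gives
\[
|\langle\tilde q_\sigma-\bar q,e\rangle|\le C\|(S-S_\sigma)(\tilde q_\sigma-\bar q)\|_\beta\le C\eta_2\le C\eta_1^2 .
\]
If $i\ge2$, then \eqref{pair} and Theorem \ref{adjerr}(b) give $|\langle\tilde q_\sigma-\bar q,e_h\rangle|\le C(\mathcal E+\eta_i)h^{1+s}$. Also $|\langle\tilde q_\sigma-\bar q,e_\tau\rangle|\le C\eta_i^2$. For $i=2$ this follows from $\|e_\tau\|_b\le C\tau$. For $i=3$ it follows from Theorem \ref{adjerr}(c), applied to $\tilde q_\sigma$ and to $\bar q$. In all cases \eqref{basic} becomes $\mathcal E^2\le C\eta_i^2+C\mathcal E\eta_i$, so $\mathcal E\le C\eta_i$.

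\emph{Step 4: the control and the cost.} By \eqref{bounds}, $\|(\bar\varphi,v)_\omega\|_{H^1(I_c)}\le C\|v\|_{H^1(I_c;L^2(\omega))}$. The control estimate thus follows from \eqref{pair} and $\|q_\sigma-\tilde q_\sigma\|_\M\le C\mathcal E$. The estimate for the norms is \eqref{var} with $\rho=1$.

By \eqref{identity}, the cost error is at most $C\eta_i^2+|\langle q_0+q_\sigma,e\rangle|$. For $i=1$, the last term is at most $C\eta_2+C\mathcal E\eta_1\le C\eta_2$, by \eqref{cons} and Step 3. For $i\ge2$ it is at most $C(\|e\|_b+\|e\|_I)\le C(h^2+\tau)$.
\end{proof}

\section{Sharpness of the error estimates}
\begin{theorem}\label{sharp}
Let $f=0$ and $u_0=0$, so that $s=1$ if $\omega=\Omega$ and $s=\frac12$ otherwise. Let $\alpha>0$ and $\beta\ge0$, and let the grids of Section 4 satisfy $\tau_m\ge c_*\tau$ for all $m$, with a fixed $c_*>0$. There are $c,R_0,\sigma_0>0$ with the following property. If $h+\tau\le\sigma_0$ and $i\in\{1,2,3\}$, then there are targets with
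\[
\|u_d\|_{X_i}+\|\nabla u_T\|\le R_0\qquad\text{and}\qquad\|\bar u-\bar u_\sigma\|_I\ge c\eta_i .
\]
For $i=1,2$ the targets may depend on the grids. For $i=3$ they can be chosen independent of the grids, with $u_d\in C^\infty(\bar I;H)$.
\end{theorem}

Throughout this section the hypotheses of the theorem hold and $h+\tau$ is small. Put $\mathcal L=-\partial_t+L$, $W_0=\{z\in W:z(T)=0\}$ and $\Pi=\Pi_\tau\pi_h$. Let $\psi>0$ be the first eigenfunction of $L$, with eigenvalue $\lambda_1$ and $\|\psi\|_\omega=1$. Let $w=\chi_\omega\psi$.

Exact solutions are constructed as follows. Suppose $z\in W_0$ satisfies $\|z\|_\omega\le1$ on $\bar I_c$, with equality at a point $r\in\bar I_c$, and let $A>0$. Then
\begin{equation}\label{exact}
\bar q=A\chi_\omega z(r)\delta_r\quad\text{is optimal for}\quad u_d=S\bar q+\alpha\mathcal Lz,\quad u_T=(S\bar q)(T).
\end{equation}
Indeed, $\bar\varphi=-\alpha z$ satisfies \eqref{opt}. Note that $\|\nabla u_T\|\le CA$.

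Fix a ball compactly contained in $\Omega$. For each element $K$ in this ball, let $\phi_K\in C_c^\infty(K)$ be a fixed nonnegative, nonzero bump function, translated and dilated to a ball of radius $ch$. Then $\xi_K=-\Delta\phi_K/\|\Delta\phi_K\|$ is orthogonal to $V_h$. With $\|v\|_{-1}=\|L^{-1/2}v\|$, scaling gives
\begin{equation}\label{xi}
\|\xi_K\|=1,\qquad\|L\xi_K\|\le Ch^{-2},\qquad\|\xi_K\|_{-1}\le Ch,\qquad(\psi,\xi_K)=\frac{\lambda_1(\psi,\phi_K)}{\|\Delta\phi_K\|}\ge ch^{2+d/2}.
\end{equation}

\begin{lemma}\label{approx}
We have $\|(1-\Pi)G(b)w\|_I\ge c\eta_3$. If $\omega\ne\Omega$, there is $c_0\in(0,\frac12)$ such that $\|(1-\pi_h)E(t)w\|\ge ch^{1/2}$ for $0\le t\le c_0h^2$.
\end{lemma}
\begin{proof}
Let $\omega=\Omega$, so that $E(t)w=e^{-\lambda_1t}\psi$. There are at least $ch^{-d}$ orthonormal functions $\xi_K$. Bessel's inequality and \eqref{xi} give $\|(1-\pi_h)\psi\|\ge ch^2$. The derivative of $e^{-\lambda_1t}$ is bounded away from zero on $\bar I$, so $\|(1-\Pi_\tau)G(b)w\|_I\ge c\tau$.

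Let $\omega\ne\Omega$. Then $w$ jumps by at least $c$ across a flat piece of $\partial\omega$ inside $\Omega$, with unit normal $n$. After extension by zero, $\|w(\cdot+\delta n)-w\|_{L^2(\mathbb R^d)}\ge c\delta^{1/2}$ for small $\delta$. Hence
\[
2\|w-v\|\ge c\delta^{1/2}-\delta\|\nabla v\|\qquad\forall v\in V .
\]
If $\|\nabla v\|\le C\varepsilon^{-1/2}$ with $\varepsilon\le1$, choosing $\delta$ as a small multiple of $\varepsilon$ gives $\|w-v\|\ge c\varepsilon^{1/2}$. By \eqref{interp} and \eqref{smooth}, this applies to $v=\pi_hw$ with $\varepsilon=h$, and to $v=E(t)w$ with $\varepsilon=t^{1/2}$. Thus, for $t\le1$,
\[
\|(1-\pi_h)w\|\ge ch^{1/2},\qquad ct^{1/4}\le\|w-E(t)w\|\le Ct^{1/4}.
\]
The second assertion follows, and it gives $\|(1-\pi_h)G(b)w\|_I\ge ch^{3/2}$. Let $I_m$ be the interval starting at $b$. If $c_0$ is small, then $\|E(t+\tau_m/2)w-E(t)w\|\ge c\tau_m^{1/4}$ for $t\le c_0\tau_m$. Squaring and integrating over these $t$ gives $\|(1-\Pi_\tau)G(b)w\|_I\ge c\tau^{3/4}$.
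\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{The case $i=3$.} Let $\zeta\in W_0$ solve $\mathcal L\zeta=G(b)w$. Then $\zeta(b)=\frac12L^{-1}(1-E(2T-2b))w\in D(L)$, and $\zeta(t)=E(b-t)\zeta(b)$ for $t\le b$. Choose a smooth $\vartheta$ with $\vartheta(t)=t/b$ on $[0,b]$ and $\vartheta(T)=0$. Put
\[
z=\vartheta\,(\psi+c_1\zeta(b))-c_1\zeta .
\]
Then $z(b)=\psi$. For a small fixed $c_1>0$ we have $\|z(t)\|_\omega\le t/b+Cc_1(b-t)\le1$ on $[0,b]$. Apply \eqref{exact} with $r=b$ and $A=\alpha c_1$. The target $u_d=\alpha\mathcal L(\vartheta(\psi+c_1\zeta(b)))$ is smooth in time, and $\bar u=\alpha c_1G(b)w$. Lemma \ref{approx} gives $\|\bar u-\bar u_\sigma\|_I\ge\|(1-\Pi)\bar u\|_I\ge c\eta_3$.

\emph{The case $i=2$.} Let $r_1$ be the midpoint of an interval $\bar I_m$ containing $(a+b)/2$. Choose a smooth $\vartheta_0$ with $\vartheta_0=1$ on $[0,b]$ and $\vartheta_0(T)=0$. Apply \eqref{exact} with $z=\vartheta_0\psi$, $r=r_1$ and $A=1$. By \eqref{GBV} the target is bounded in $X_2$. For every $v\in H$, the function $(G(r_1)v,\psi)$ vanishes on the left half of $I_m$ and equals $e^{-\lambda_1(t-r_1)}(v,\psi)$ on the right half. Hence
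\begin{equation}\label{jump}
\|(1-\Pi_\tau)G(r_1)v\|_{L^2(I_m;H)}\ge c\tau^{1/2}|(v,\psi)| .
\end{equation}
With $v=w$, the error is at least $c\tau^{1/2}$. Either this example or the previous one therefore has error at least $c\eta_2$.

\emph{The case $i=1$.} Write $\eta=\eta_2$, keep $r_1$ and $\vartheta_0$, and put $r_2=r_1+\eta\in I_c$. We construct two problems with impulses at $r_1$ and $r_2$ whose targets the scheme can hardly distinguish.

\emph{Step 1: a perturbation orthogonal to the discrete space.} If $\omega\ne\Omega$, let $\Psi(t)=\psi$. If $\omega=\Omega$, fix one $\xi=\xi_K$, and let $\Psi(t)$ be $\psi+he^{-|t-r_1|/h^2}\xi$ divided by its norm. By \eqref{xi}, this function is bounded in $W$ and its norm is $1+O(h^2)$. In both cases,
\[
\|\Psi\|_W\le C,\qquad\|\Psi(t)\|_\omega=1,\qquad\|\chi_\omega\Psi(t)-w\|_{-1}\le C\eta .
\]
Put $w_k=\chi_\omega\Psi(r_k)$ for $k=1,2$, and $U=G(r_1)w_1-G(r_2)w_2$. For small $c_0$ and $t\le c_0h^2$ we have $\|(1-\pi_h)E(t)w_1\|\ge ch^s$. If $\omega\ne\Omega$, this is Lemma \ref{approx}. If $\omega=\Omega$, it follows from
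\[
(E(t)w_1,\xi)\ge(w_1,\xi)-t\|Lw_1\|\ge h/2-Ct/h .
\]
Moreover $(w_1,\psi)\ge\frac12$, $U=G(r_1)w_1$ on $(0,r_2)$, and $\eta\ge\max\{h^2,\tau\}$. Together with \eqref{jump}, this gives $\|(1-\Pi)U\|_I\ge c\eta$. Define
\[
g^\perp=\eta\,\frac{(1-\Pi)U}{\|(1-\Pi)U\|_I^2},\qquad\zeta\in W_0,\quad\mathcal L\zeta=g^\perp .
\]
Then $\|g^\perp\|_I\le C$ and $\Pi g^\perp=0$. By \eqref{dual},
\begin{equation}\label{gap}
(w_1,\zeta(r_1))-(w_2,\zeta(r_2))=(U,g^\perp)_I=\eta .
\end{equation}
Also $(\zeta(t),v)=((S-S_\sigma)(v\delta_t),g^\perp)_I$. So \eqref{s1}, \eqref{s2} and Lemma \ref{cut} give, for all $t\in\bar I$,
\[
\|\zeta(t)\|^2\le C(h^2+\tau)\le C\eta,\qquad\|\chi_\omega\zeta(t)\|_{-1}\le C\eta .
\]

\emph{Step 2: two exact solutions.} Fix $\hat w\in D(L)$ with $\|\hat w\|\le1$ and $\|w-\hat w\|\le\frac12$. Let $p(t)=\min\{\eta,(r_2-t)_+\}$, and define
\[
\alpha\Phi=\zeta-p\,\hat w-(w_2,\zeta(r_2))\,\vartheta_0\Psi,\qquad P=(\Psi,\Phi)_\omega .
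\]
Since $\Psi$ is bounded in $C(\bar I;V)$, we have $|(w_2,\zeta(r_2))|\le C\eta$. Hence $\Phi$ is bounded in $W_0$, and
\begin{equation}\label{Phi}
\|\Phi(t)\|^2+\|\chi_\omega\Phi(t)\|_{-1}+|P(t)|\le C\eta,\qquad\|\alpha\mathcal L\Phi-g^\perp+\chi_{(r_1,r_2)}\hat w\|_I\le C\eta .
\end{equation}
We have $P(r_2)=0$, and \eqref{gap} gives $\alpha P(r_1)=\eta(1-(w_1,\hat w))\ge0$. Put
\[
\Lambda=-\tfrac12|P|+\big(1+\tfrac14P^2-\tfrac14\|\Phi\|_\omega^2\big)^{1/2},\qquad z_1=\vartheta_0\Lambda\Psi+\tfrac12\Phi,\qquad z_2=\vartheta_0\Lambda\Psi-\tfrac12\Phi .
\]
The function $\Lambda$ is bounded in $H^1(I)$, and $|\Lambda-1|\le C\eta$. So $z_1$ and $z_2$ are bounded in $W_0$. Since $\Lambda^2+\Lambda|P|+\frac14\|\Phi\|_\omega^2=1$, on $\bar I_c$ we have
\[
\|z_1\|_\omega^2=1-\Lambda(|P|-P)\le1,\qquad\|z_2\|_\omega^2=1-\Lambda(|P|+P)\le1,
\]
with equality at $r_1$ and at $r_2$, respectively. Apply \eqref{exact} with $z=z_k$, $r=r_k$ and $A=1$. This gives targets $(u_d^k,u_T^k)$, bounded in $X_1\times V$, with optimal states $\bar u^k=G(r_k)\chi_\omega z_k(r_k)$.

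\emph{Step 3: comparison.} By \eqref{Phi}, $\|\chi_\omega z_k(r_k)-w\|_{-1}\le C\eta$. For $r\le b$ we have $\|G(r)v\|_I+\|E(T-r)v\|\le C\|v\|_{-1}$. Furthermore,
\[
G(r_1)w-G(r_2)w=\chi_{[r_1,r_2)}E(\cdot-r_1)w+G(r_2)(E(\eta)-1)w .
\]
By \eqref{smooth}, $\|E(t)w-w\|\le C\eta^{1/4}$ for $t\le\eta$, and $\|(E(\eta)-1)w\|_{-1}\le\int_0^\eta\|\nabla E(t)w\|\,dt\le C\eta^{3/4}$. Therefore
\[
\|\bar u^1-\bar u^2-\chi_{(r_1,r_2)}w\|_I+\|u_T^1-u_T^2\|\le C\eta^{3/4}.
\]
In particular $\|\bar u^1-\bar u^2\|_I\ge\eta^{1/2}-C\eta^{3/4}$. On the other hand, $u_d^1-u_d^2=\bar u^1-\bar u^2+\alpha\mathcal L\Phi$ and $\Pi g^\perp=0$. So \eqref{Phi} gives
\[
\|\Pi(u_d^1-u_d^2)\|_I\le\eta^{1/2}\|w-\hat w\|+C\eta^{3/4}\le\tfrac12\eta^{1/2}+C\eta^{3/4}.
\]
Let $y=\bar u_\sigma^1-\bar u_\sigma^2$ be the difference of the discrete optimal states. Adding the variational inequalities of the two convex discrete problems gives
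\[
\|y\|_\beta^2\le(\Pi(u_d^1-u_d^2),y)_I+\beta(u_T^1-u_T^2,y(T)).
\]
Hence $\|y\|_I\le\frac12\eta^{1/2}+C\eta^{3/4}$. By the triangle inequality,
\[
\max_{k=1,2}\|\bar u^k-\bar u_\sigma^k\|_I\ge\tfrac14\eta^{1/2}-C\eta^{3/4}\ge c\eta_1
\]
once $h+\tau$ is small enough.
\end{proof}

\end{document}
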